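# Topology and the Mean Field Critical Point of Deep Random tanh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Schoenholz et al. (2017) hypothesized that the mean field critical point of fully connected networks controls a broad class of other topologies. We prove this for tanh networks wired along any transient Cayley graph, such as $\mathbb Z^d$ with $d\ge3$, and show that it fails on $\mathbb Z$ and $\mathbb Z^2$. We assume independent Gaussian weights and biases, Gaussian inputs at the fixed point variance, a weight variance near its critical value, and a large but finite number $N$ of channels per site. On transient graphs the order-to-chaos transition has exactly the mean field exponents at each such $N$. After one renormalization of the weight variance, the fully connected recurrence gives the mean squared distance between two signals with a relative error that vanishes as $N\to\infty$, uniformly over all depths. In dimensions one and two, no weight variance in this range gives the mean field critical scaling of both the second and fourth moments of the distance. In these dimensions there is also a phase in which signals merge exponentially while mean squared gradients explode.

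## 1 Introduction

A widely used guide to initializing deep networks is a calculation about random, infinitely wide, fully connected ones. Poole et al. (2016) found that these networks have an ordered and a chaotic phase. Schoenholz et al. (2017) identified a depth scale that diverges between the phases, matched the phases to vanishing and exploding gradients, and observed that the depth scale predicts trainability. They ended by conjecturing, in analogy with renormalization in physics, that the same critical point governs many other topologies.

This conjecture cannot be decided by sending the width to infinity at fixed depth. Critical behavior concerns unbounded depth, where small fluctuations have time to accumulate. The question is whether the mean field transition survives when each neuron has a fixed, finite number of inputs.

In this paper we answer the question for locally connected tanh networks with Gaussian weights, biases and inputs, many channels, and a nearly critical weight variance. If the wiring is a transient Cayley graph, fluctuations can move the critical point but do not change its exponents. Once the shift is accounted for, the fully connected recurrence is accurate at every depth. We then show that the mean field description fails on $\mathbb Z$ and $\mathbb Z^2$, however large the fixed number of channels. The upper critical dimension of this transition is therefore two.

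Mean field theory has been extended to other architectures with the number of channels sent to infinity first (Xiao et al., 2018; Yang, 2019). The critical $1/l$ law at infinite width is proved by Hayou et al. (2019). Finite-width theories of fully connected networks are organized by the ratio of depth to width (Hanin & Nica, 2020; Roberts et al., 2022; Li et al., 2022). Caesar (2026) computes a $1/N$ shift of their critical point and distinguishes typical from mean growth. The closest work on universality is by Tamai et al. (2023). They report, numerically, mean field scaling for multilayer perceptrons and directed percolation scaling for convolutional networks.

The role of dimension two is anticipated by the physics of synchronization and multiplicative noise (Pikovsky & Kurths, 1994; Grinstein et al., 1996). It is established for directed polymers (Imbrie & Spencer, 1988; Bolthausen, 1989; Comets & Vargas, 2006; Lacoin, 2010), which also govern branching walks in random environments (Comets & Yoshida, 2011). We borrow the second moment and fractional moment methods of that literature. Our expansion is a projection of Mori–Zwanzig type, used in the spirit of the lace expansion (Hara & Slade, 1990). The polymer results do not apply directly, because a network generates its own correlated environment and the perturbation feeds back into it. We know of no earlier proof of mean field critical exponents for these networks at finite fan-in.

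## 2 Background

Let $\Gamma$ be a finitely generated group with identity $o$. Let $p$ be a symmetric probability distribution whose support is finite, generates $\Gamma$ and contains $o$. Write $p_{xy}=p(x^{-1}y)$ and $(Pu)_x=\sum_yp_{xy}u_y$. We call $\Gamma$ *transient* if the random walk with steps $p$ is transient.

Each layer has $N$ neurons at each site, and

$$z^{l+1}_{x,i}=\sum_{y,j}W^{l+1}_{xi,yj}\,\phi(z^l_{y,j})+b^{l+1}_{x,i},\qquad \phi=\tanh .$$

All weights and biases are independent, with $W^l_{xi,yj}\sim\mathcal N(0,wp_{xy}/N)$ and $b^l_{x,i}\sim\mathcal N(0,\sigma_b^2)$. We fix $\sigma_b>0$ and vary $w=\sigma_w^2$.

We recall the fully connected theory. For a standard Gaussian $g$, let

$$q^*=\sigma_b^2+w\,\mathbb E\phi(\sqrt{q^*}g)^2,\qquad \chi(w)=w\,\mathbb E\phi'(\sqrt{q^*}g)^2 .$$

The mean field critical point $w_*$ solves $\chi(w_*)=1$. Let $\phi_k$ be the orthonormal Hermite coefficients of $\phi(\sqrt{q^*}g)$. If two signals have variance $q^*$ and correlation $1-2s$, one layer sends $s$ to

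$$f_w(s)=\frac{w}{2q^*}\sum_k\phi_k^2\big(1-(1-2s)^k\big)=:\chi s-\psi_w(s).\tag{1}$$

We feed two inputs to the network. The pairs $(z^0_{x,i;a},z^0_{x,i;b})$ are i.i.d. centered Gaussian, with variances $q^*$ and correlation $1-2s_0$, where $0<s_0\le\frac12$. Averaging over inputs and networks, define

$$m_l=\frac{\mathbb E(z^l_{o,1;a}-z^l_{o,1;b})^2}{4q^*},\qquad m^{(4)}_l=\mathbb E(z^l_{o,1;a}-z^l_{o,1;b})^4,\qquad J_l=\mathbb E\sum_{y,j}\Big(\frac{\partial z^l_{o,1}}{\partial z^0_{y,j}}\Big)^2 .$$

Mean field theory predicts $m_{l+1}=f_w(m_l)$, $m_l^{(4)}\asymp m_l^2$ and $J_l=\chi^l$. These quantities involve only sites within $l$ steps of $o$, so $\mathbb Z^d$ may be replaced by a torus that is large compared with $l$.

## 3 Renormalization and Depth Scales

We first identify the quantity that replaces $\chi$ at finite $N$. In all three theorems, $I$ is a sufficiently small compact interval with $w_*$ in its interior, and $N_0$ is sufficiently large. Both depend only on $(\Gamma,p,\sigma_b)$. Constants in $\asymp$ may also depend on $s_0$, but not on $N\ge N_0$, $w\in I$ or $l$.

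**Theorem 1.** *For any $\Gamma$ and $N\ge N_0$ there is $\lambda_N\in C^1(I)$ such that $J_l\asymp\lambda_N(w)^l$. Moreover $\lambda_N\to\chi$ in $C^1(I)$.*

Since $\chi'>0$ (Appendix A.1), there is a unique $w_N\in I$ with $\lambda_N(w_N)=1$, and $w_N\to w_*$. Write $\lambda=\lambda_N(w)$. Define the renormalized weight variance $\tilde w$ by $\chi(\tilde w)=\lambda$, and put

$$Z_l=\sum_{t=0}^l\lambda^t,\qquad \Psi_l=\lambda^l/Z_l .$$

Our main result is the following.

**Theorem 2.** *Let $\Gamma$ be transient and fix $s_0\in(0,\frac12]$.*

*(a) For all $N\ge N_0$, $w\in I$ and $l\ge0$,*

$$m_l\asymp\Psi_l,\qquad m_l^{(4)}\asymp\Psi_l^2 .$$

*(b) Let $s_{l+1}=f_{\tilde w}(s_l)$ be the fully connected recurrence at $\tilde w$. Then*

$$\lim_{N\to\infty}\ \sup_{w\in I}\ \sup_{l\ge0}\ \Big|\frac{m_l}{s_l}-1\Big|=0 .$$

Part (a) gives the critical exponents at fixed fan-in. The depth scale is $\xi=1/|\log\lambda|\asymp|w-w_N|^{-1}$, and there are three regimes.

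1. If $w<w_N$, then $m_l\asymp(w_N-w)e^{-l/\xi}$ for $l\ge\xi$, and gradients vanish.
2. If $w=w_N$, then $m_l\asymp1/l$ for $l\ge1$, and $J_l\asymp1$.
3. If $w>w_N$, then $m_l\asymp w-w_N$ for $l\ge\xi$, and gradients explode.

Part (b) says that, up to a small relative error, the topology enters only through the number $\tilde w$. No relation between $l$ and $N$ is required.

The proof has three stages. We first eliminate the rapidly relaxing local variances, which leaves a renewal equation with growth rate $\lambda$ (A.2, A.3). On a transient graph its solution spreads quickly enough for the fluctuations from all layers to be summable (A.4, A.5). We then obtain a recurrence whose error is small compared with the *quadratic* term in (1), so that it can be iterated indefinitely (A.6–A.9).

## 4 Gradient Backpropagation in Low Dimensions

On transient graphs, chaos and exploding mean squared gradients begin at the same point. This correspondence fails in low dimensions.

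**Theorem 3.** *Let $\Gamma=\mathbb Z$ or $\mathbb Z^2$, and let $w\in I$ and $N\ge N_0$.*

*(a) There is $\epsilon_N>0$ such that $m_l\to0$ exponentially whenever $\lambda\le1+\epsilon_N$.*

*(b) If $\lambda>1$, then for every $L$,*

$$\sum_{l\le L}m_l^{(4)}\ge c(\lambda-1)\sum_{l\le L}m_l-C .$$

*(c) For each fixed $w>w_*$ and all sufficiently large $N$, $\inf_lm_l>0$.*

Parts (a) and (c) show that a transition still occurs near $w_*$ when $N$ is large. It lies strictly beyond $w_N$. For $1<\lambda\le1+\epsilon_N$ the network is ordered although $J_l$ grows exponentially.

The failure cannot be repaired by choosing a different renormalization. By (a) and (b), $\sum m_l=\infty$ forces $\sum m_l^{(4)}=\infty$. Hence no $w\in I$ has the mean field critical behavior $m_l\asymp l^{-1}$, $m_l^{(4)}\asymp l^{-2}$. The proofs are in A.10 and A.11.

## 5 Discussion

For the networks studied here, the universality hypothesis holds on every transient Cayley graph and fails on $\mathbb Z$ and $\mathbb Z^2$. Every other infinite recurrent group contains one of these two with finite index. We have not treated those extensions.

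Our results concern averages at initialization, and we make no claim about training. They do not cover shared weights, small $N$ or structured data. We also have not determined the exponents in dimensions one and two, where the polymer analogy suggests the multiplicative noise universality class.

## Appendix

Unless stated otherwise, $c,C>0$ are independent of $N$, $w$ and depth. Likewise, $o(1)$ refers to $N\to\infty$ and is uniform in $w$ and depth. We increase a constant $\vartheta<1$ and shrink $I$ finitely many times. Neither operation spoils earlier bounds, so we may always arrange $\lambda^2>\vartheta^{1/2}$. "Invariant" means invariant under the left translations $\tau_x$ of $\Gamma$.

### A.1 The mean field map

**Result:** The fixed point $q^*$ is unique and smooth in $w$. We have $\chi'>0$, and $w_*$ exists. On $[0,1]$, $\psi(s)\asymp s^2$ and $|\psi'(s)|\le Cs$. On $[0,\frac12]$, $f$ is increasing and concave, $f\le\frac12$, and $(f(s)/s)'\le-c$. The orbit started at $\epsilon\in(0,\frac12]$ satisfies

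$$f^{\circ t}(\epsilon)\asymp\frac{\chi^t}{\epsilon^{-1}+\sum_{j\le t}\chi^j}.\tag{2}$$

**Derivation:** Since $0\le z\phi\phi'\le\phi^2$, the variance map is a contraction in $\log q$. This gives uniqueness, smoothness and $dq^*/dw>0$.

Write $\chi=(1-\sigma_b^2/q^*)\mathcal Q(q^*)$, where $\mathcal Q(q)=\mathbb Eu'^2/\mathbb Eu^2$ and $u(g)=\phi(z)$ with $z=\sqrt q\,g$. Put $k=z\phi'/\phi$. Gaussian integration by parts gives

$$q\mathcal Q'(q)=\operatorname{Cov}\big(k,\ k+2q\operatorname{sech}^2z\big)$$

under the Gaussian measure weighted by $u^2$. Both arguments decrease in $|z|$, so $\mathcal Q'\ge0$ and $\chi'>0$. Also $\chi\to0$ as $w\to0$, and $\chi\to\infty$ as $w\to\infty$.

With $r=1-2s$, we have $f(s)/s=(w/q^*)\sum_k\phi_k^2\sum_{j<k}r^j$. This gives the claims about $f$ and $\psi$. Finally, $1/f(s)-1/(\chi s)\asymp1$ on $(0,\frac12]$, and iteration gives (2).

### A.2 Exact recurrences at finite $N$

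Given the previous layer, neurons are independent and Gaussian. Their conditional covariances therefore form a Markov chain. Below, $g,\hat g$ are fresh standard Gaussians at each neuron. We write $\langle u\rangle_x=N^{-1}\sum_{y,j}p_{xy}u_{y,j}$, and a superscript $+$ denotes the next layer.

The *pair chain* has state $X=(\theta_x,\rho_x,S_x)_{x\in\Gamma}$, defined by

$$z_a=\sqrt{q^*}e^{\theta-\rho}(g\cos\alpha-\hat g\sin\alpha),\qquad z_b=\sqrt{q^*}e^{\theta+\rho}(g\cos\alpha+\hat g\sin\alpha),\qquad S=\sin^2\alpha,$$

with $|\alpha|\le\pi/2$. The next state is read from the covariance $Q^+_{ab}=\sigma_b^2+w\langle\phi(z_a)\phi(z_b)\rangle$ and the analogous $Q^+_{aa},Q^+_{bb}$. Variances lie in $[\sigma_b^2,\sigma_b^2+w]$, so $\theta$ and $\rho$ stay in a fixed compact interval. Our inputs correspond to $X^0=(0,0,s_0)$.

The *tangent chain* describes one signal $z$ and a directional derivative $v$:

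$$z=\sqrt{q^*}e^\theta g,\qquad v=\sqrt{q^*}e^\theta(\rho g+\sqrt S\,\hat g).$$

Now $\rho\in\mathbb R$ and $S\ge0$. With $q^+=q^*e^{2\theta^+}$, the update is

$$q^+=\sigma_b^2+w\langle\phi^2\rangle,\qquad \rho^+=\frac{w\langle\phi\phi'v\rangle}{q^+},\qquad S^++(\rho^+)^2=\frac{w\langle\phi'^2v^2\rangle}{q^+}.\tag{3}$$

This is the leading order of the pair chain when $(\rho,\alpha)$ is scaled to zero. In both chains put $U=S+\rho^2$ and $e_l=\mathbb E(U_o^l)^2$. By $N=\infty$ we mean the update with channel averages replaced by expectations.

**Result:**

(i) In the pair chain, $m_l\asymp\mathbb EU^l_o$, $m_l^{(4)}\asymp e_l$ and $U^+\asymp\langle(\phi(z_a)-\phi(z_b))^2\rangle$. In the tangent chain, $U^+\asymp S^+\asymp\langle\phi'^2v^2\rangle$. In both, the conditional $L^r$ norm of $U_x^+$ is at most $C_r(PU)_x$.

(ii) For a single signal, $M_{xy}=\partial\theta_x^+/\partial\theta_y$ is nonnegative, with row sums at most $\kappa=\max_Iw/(w+\sigma_b^2)<1$. At $N=\infty$ we have $\|\theta^t\|_\infty\le C\kappa^t$, and at time $t$ we have $M_{xy}\le(\gamma+C\kappa^t)p_{xy}$ for a constant $\gamma<\kappa$.

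(iii) Consider a coordinate of the pair update, or any fixed derivative of it in $(w,\theta,\rho,\alpha)$. In every $L^r$ it is within $O(N^{-1/2})$ of its bounded $N=\infty$ value, uniformly in the state. In the tangent chain the same holds for $\theta^+$, and for the coefficients of $\rho^+$ and $S^+$ as forms in $(\rho,\sqrt S)$.

**Derivation:** The conditional variance of $z_a-z_b$ is

$$4q^*e^{2\theta}(S+\sinh^2\rho)\asymp U.\tag{4}$$

Cauchy–Schwarz in (3) gives $(\rho^+)^2\le\kappa U^+$. These facts prove (i).

Next, $M_{xy}=wp_{xy}N^{-1}\sum_j(z\phi\phi')_{y,j}/q_x^+$. At $N=\infty$ the state $\theta=0$ is fixed, and there $M\le(1-\sigma_b^2/q^*)P$. This proves (ii).

Each quantity in (iii) is a smooth function, of polynomial growth, of finitely many averages of i.i.d. variables with uniformly bounded moments. All denominators are bounded below because $\sigma_b>0$. The usual moment bounds for sample means prove (iii).

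### A.3 The renormalized growth rate

An *observable* is a finite sum $F=\sum_\mu F_\mu(w,\theta)\mu$ over monomials $\mu\in\{S_x,\rho_x\rho_y\}$. Its coefficients are smooth and depend on finitely many coordinates. Set

$$\|F\|=\sum_\mu\ \sum_{i\le1,\ i+j\le5}\ \sum_{y_1,\dots,y_j}\sup\big|\partial_w^i\partial_{\theta_{y_1}}\cdots\partial_{\theta_{y_j}}F_\mu\big| .$$

We also allow norm-convergent sums. Let $TF=\mathbb E[F(X^+)\mid X]$ for the tangent chain, and let $\Pi F=\sum_xF_{S_x}(w,0)S_x$. Starting from $R_0=S_o$, define

$$\Pi TR_{s-1}=\sum_x\pi_s(x)S_x,\qquad R_s=(1-\Pi)TR_{s-1}.$$

Both $\pi_s$ and $R_s$ involve only sites within $s$ steps of $o$.

**Result:** We have $\|R_s\|\le C\vartheta^s$. The $\ell^1$ norms of $\pi_s-\chi p\mathbf 1_{s=1}$ and of its $w$-derivative are $o(1)\vartheta^s$. Theorem 1 holds, and

$$F_t:=T^tS_o=\sum_{s\le t}\sum_xG_{t-s}(x)\,\tau_xR_s,\qquad G_t\ge0,\qquad\sum_xG_t(x)=(1+o(1))\lambda^t.\tag{5}$$

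The observable $h=\sum_{s\ge0}\lambda^{-s}R_s$ satisfies $\|h\|\le C$ and $\Pi h=S_o$. Under any invariant law with $\mathbb EU_o<\infty$,

$$\mathbb E\,Th=\lambda\,\mathbb Eh,\qquad\mathbb Eh\ge0.\tag{6}$$

**Derivation:** The process $\theta^t$ depends only on the noises $g$. Averaging over $\hat g$ gives

$$\mathbb E[\mu(X^n)\mid g]=\sum_\nu K^n_{\mu\nu}\,\nu(X^0),$$

where $K^n$ is a product of one-step matrices evaluated along $\theta^t$. Hence

$$(T^nF)_\nu=\sum_\mu\mathbb E\big[F_\mu(w,\theta^n)K^n_{\mu\nu}\big].\tag{7}$$

Each row of $K^n$ has at most $C_n$ nonzero entries, each depending on at most $C_n$ coordinates. In particular $\|T\|\le C$.

*Bounds at $N=\infty$.* We measure sizes by suprema summed over all differentiation sites and, for a row of $K^n$, over $\nu$.

By induction on the order, each derivative of $\theta^n_x$ that we need has size at most $C\kappa^n$. Indeed, it obeys the linear recurrence with matrix $M$, whose products decay at rate $\gamma<\kappa$. Each source term contains either a lower-order derivative of $\theta^t$ or a pure $w$-derivative of the update. The latter vanishes at $\theta=0$.

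Let $\chi_+=\max_I\chi$. The one-step matrix at time $t$ has the following blocks:

- The $(S_x,S_y)$ entry is at most $(\chi_++C\kappa^t)p_{xy}$.
- The $(S,\rho\rho)$ entries are bounded.
- The $(\rho\rho,S)$ entries vanish.
- The $(\rho\rho,\rho\rho)$ block is $M\otimes M$.

At most five factors of $K^n$ are differentiated. Thus the $S$-rows of $K^n$ and their derivatives have size at most $Cn^C\chi_+^n$. For the $\rho\rho$-rows the bound is $Cn^C\kappa^{2n}$.

*Contraction.* Suppose $\Pi F=0$. For $i\le1$,

$$|\partial_w^iF_{S_x}(w,\theta^n)|\le\sum_y\sup|\partial_w^i\partial_{\theta_y}F_{S_x}|\,|\theta_y^n| .$$

After differentiating (7), every term with $\mu=S_x$ therefore contains a factor $\theta^n_y$ or a derivative of it. Bound the derivatives of $F_\mu$ by their suprema, and apply A.2(iii) to the remaining factors with $n$ fixed. This yields

$$\|T^nF\|\le\big(Cn^C(\kappa\chi_+)^n+o(1)\big)\|F\| .$$

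Choose $I$ so that $\kappa\chi_+<1$, and then $n$ so that the first term is below $\frac14$.

We also have $\|\Pi TF\|\le o(1)\|F\|$. This is because, at $\theta=0$ and $N=\infty$, both $\theta^+$ and the $(\rho\rho,S)$ entries vanish identically in $w$. Consequently $((1-\Pi)T)^n-T^n$ has norm $o(1)$ on $\ker\Pi$, so $((1-\Pi)T)^n$ has norm at most $\frac12$ there. The bounds on $R_s$, and on $\pi_s$ for $s\ge2$, follow. The bound on $\pi_1$ is A.2(iii).

*Renewal.* A bar denotes summation over $\Gamma$. Define $\lambda$ near $\chi$ by $\sum_s\bar\pi_s\lambda^{-s}=1$. The implicit function theorem gives $\lambda\to\chi$ in $C^1$.

Induction gives the expansion in (5), with $G_0=\delta_o$ and $G_t=\sum_{s=1}^tG_{t-s}*\pi_s$. The number $G_t(x)$ is the value of $T^tS_o$ at the state $(0,0,\delta_x)$, so it is nonnegative.

Put $k_s=\lambda^{-s}\pi_s$, $\Lambda_j=\sum_{s>j}\bar k_s$ and $u_t=\lambda^{-t}\bar G_t$. Summing the renewal equation gives

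$$\sum_{j\le t}\Lambda_ju_{t-j}=1,\qquad\Lambda_0=1,\qquad|\Lambda_j|\le o(1)\vartheta^j\quad(j\ge1).\tag{8}$$

A Neumann series shows that $u_t=1+o(1)$ and that $u_t$ has a limit $u_\infty$.

Start the tangent chain at $(0,0,1)$. Then $q^*J_t=\mathbb E(v^t_{o,1})^2\asymp\mathbb ES_o^t=\bar G_t$, which proves Theorem 1.

Under an invariant law, $\mathbb E\,TR_s=\bar\pi_{s+1}\mathbb ES_o+\mathbb ER_{s+1}$. Summing with weights $\lambda^{-s}$ gives the identity in (6). Positivity follows from $0\le\lambda^{-t}\mathbb EF_t\to u_\infty\mathbb Eh$.

### A.4 Spreading on a transient graph

**Result:** If $\Gamma$ is transient, then $\|G_t\|_2^2\le C\lambda^{2t}(t+1)^{-3/2}$.

**Derivation:** A transient finitely generated group has at least cubic volume growth. It therefore satisfies the Nash inequality

$$\|u\|_2^{10/3}\le C\,\mathcal E(u)\,\|u\|_1^{4/3},\qquad\mathcal E(u)=\sum_xp(x)\|u*\delta_x-u\|_2^2$$

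(Varopoulos et al., 1992, Chapter VI). Our kernel has memory and may be signed, so we adapt Nash's argument.

Let $\tilde G_t=\lambda^{-t}G_t$, extended by zero to $t<0$. Put

$$a_t=\|\tilde G_t\|_2^2,\qquad D_t=\sum_xp(x)\|\tilde G_{t-1}*\delta_x-\tilde G_t\|_2^2,\qquad D_t^*=\sum_{j\ge0}\vartheta^jD_{t-j}.$$

Since $p(o)>0$, both $\|\tilde G_t-\tilde G_{t-1}\|_2^2$ and $\mathcal E(\tilde G_t)$ are at most $CD_t$. For $x$ within $s$ steps of $o$, telescoping gives

$$\|\tilde G_{t-s}*\delta_x-\tilde G_t\|_2^2\le Cs^2\sum_{j<s}D_{t-j}.\tag{9}$$

For $t\ge1$ we have $\tilde G_t=\sum_{s,x}k_s(x)\tilde G_{t-s}*\delta_x$, with weights summing to one. Therefore

$$\sum_s\bar k_sa_{t-s}-a_t=\sum_{s,x}k_s(x)\|\tilde G_{t-s}*\delta_x-\tilde G_t\|_2^2\ge D_t-o(1)D_t^* .$$

Set $\mathcal L_t=\sum_j\Lambda_ja_{t-j}+\frac12D_t^*$. The last inequality and $D_t^*=D_t+\vartheta D^*_{t-1}$ imply

$$\mathcal L_t-\mathcal L_{t-1}\le-cD_t^* .$$

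By (8) and (9), $\mathcal L_t\asymp a_t+D_t^*$. By (5), $\|\tilde G_t\|_1\le2$. Thus $D_t^*$ is bounded, and the Nash inequality gives $\mathcal L_t\le C(D_t^*)^{3/5}$. It follows that $\mathcal L_t+c\mathcal L_t^{5/3}\le\mathcal L_{t-1}$, whence $\mathcal L_t\le C(t+1)^{-3/2}$.

### A.5 Accumulated fluctuations

For either chain, define

$$\mathcal M_t=\sum_{s<t}\Big(F_{t-s-1}(X^{s+1})-\mathbb E[F_{t-s-1}(X^{s+1})\mid X^s]\Big).$$

**Result:** Let $\Gamma$ be transient and the initial law invariant. Then

$$\mathbb E\mathcal M_t^2\le\frac CN\sum_{s<t}\lambda^{2(t-s)}(t-s)^{-3/2}e_s.\tag{10}$$

The pair chain satisfies

$$e_l\le C\lambda^{2(l-s)}e_s\qquad(s\le l).\tag{11}$$

If it starts at $(0,0,\epsilon)$, then

$$U_o^t\le C\epsilon\lambda^t+Y_t,\qquad\|Y_t\|_{L^2}\le CN^{-1/2}\epsilon\lambda^t.\tag{12}$$

**Derivation:** Let $\Delta_y$ denote the change caused by resampling the noise at site $y$ in step $s$. This affects boundedly many coordinates of $X^{s+1}$.

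Condition on $X^s$. By A.2(iii), each affected $\theta^+$ changes by $O(N^{-1/2})$ in $L^4$. Each affected monomial changes in $L^2$ by $O(N^{-1/2})$ times a bounded sum of values of $U^s$. For the pair chain this uses Taylor's formula, since monomials of $X^+$ vanish to second order at $\rho=\alpha=0$. The product rule, A.2(i) and invariance give, for every observable $R$,

$$\sum_y\|\Delta_yR(X^{s+1})\|_{L^2}\le CN^{-1/2}\|R\|e_s^{1/2}.$$

Insert (5), and apply Young's inequality $\|G*d\|_2\le\|G\|_2\|d\|_1$ together with A.4. We obtain

$$\Big(\sum_y\|\Delta_yF_j(X^{s+1})\|^2_{L^2}\Big)^{1/2}\le CN^{-1/2}\lambda^j(j+1)^{-3/4}e_s^{1/2}.$$

The Efron–Stein inequality bounds a variance by half the sum of the mean squared resampling changes. Applied conditionally on $X^s$, and combined with orthogonality of martingale increments, it proves (10).

In the tangent chain, $S_o^t=F_t(X^0)+\mathcal M_t$, where $\|F_t\|\le C\lambda^t$. Also $U^t\le CS^t$ for $t\ge1$. Hence

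$$\lambda^{-2t}e_t\le Ce_0+\frac CN\max_{s<t}\lambda^{-2s}e_s .$$

For large $N$, induction gives $e_t\le C\lambda^{2t}e_0$.

To prove (11), join $z_a^s$ to $z_b^s$ by a straight segment. At each point of the segment, the tangent state at layer $s+1$ has an invariant law with $\mathbb EU_o^2\le Cm_s^{(4)}$. Write $z_b^l-z_a^l=\int_0^1v^l$, and apply Jensen's inequality and the tangent bound.

For (12), use instead the arc $\sqrt{q^*}(g\cos\beta+\hat g\sin\beta)$ for $|\beta|\le\alpha$, where $\sin^2\alpha=\epsilon$. Each tangent chain along it starts at $(0,0,1)$. Its coordinate $S^t_o(\beta)$ thus equals $\bar G_t$ up to $CN^{-1/2}\lambda^t$ in $L^2$. By A.2(i) and Cauchy–Schwarz, the pair chain satisfies $U_o^t\le C\alpha\int_{-\alpha}^\alpha S_o^t(\beta)\,d\beta$. This proves (12).

### A.6 Relaxation of the variances

In A.6 and A.7 the group is arbitrary. The pair chain starts at $(0,0,s_0)$, and all bounds are uniform in $s_0$. For $k=1,2$, put

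$$B_l^{(k)}=\sum_{s\le l}\vartheta^{l-s}\,\mathbb E(U_o^s)^k,\qquad B_l=B_l^{(2)},\qquad H_l=\mathbb Eh(X^l).$$

Note that $B_l^{(1)}\le CB_l^{1/2}$.

**Result:**

$$\mathbb E|\rho_o^l|^{2k}+\sup_x\mathbb E|\theta_x^l|(U_o^l)^k\le o(1)B_l^{(k)}.\tag{13}$$

Consequently $H_l$, $m_l$, $\mathbb EU_o^l$ and $\mathbb ES_o^l$ differ from one another by $o(1)B_l^{(1)}$.

**Derivation:** Each of $\theta\pm\rho$ follows the single-signal recurrence. Fix $n$, and condition on the state $n'=\min(n,l)$ layers earlier. By A.2(ii) and (iii), $|\theta_x^l|$ is at most $C\kappa^n$ plus a term that is $o(1)$ in conditional $L^2$. Cauchy–Schwarz and A.2(i) give

$$\mathbb E|\theta_x^l|(U_o^l)^k\le C\kappa^n\,\mathbb E(U_o^l)^k+o(1)\,\mathbb E(U_o^{l-n'})^k .$$

Letting $N\to\infty$ and then $n\to\infty$ bounds the second term of (13).

For the first term, pass from input $a$ to input $b$ by changing first the noise and then the variances. This gives $\rho^+=\bar M\rho+\eta$. Here $\bar M$ is the average of $M$ over the segment from $\theta-\rho$ to $\theta+\rho$. The term $|\eta_x|$ is at most a constant times the modulus of a local average of independent centered variables, each bounded by $C\sqrt{S_y}|\hat g_{y,j}|$. Thus

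$$\mathbb E|\eta_o|^{2k}\le CN^{-k}\,\mathbb ES_o^k .$$

Products of the matrices $\bar M$ have row sums at most one. Given the starting state, a product of $n$ consecutive ones has entries at most $C\kappa^n(P^n)_{xy}$, up to an error that is $o(1)$ in every $L^r$. For a large fixed $n$ we conclude that

$$\mathbb E|\rho_o^{l+n}|^{2k}\le\tfrac12\mathbb E|\rho_o^l|^{2k}+o(1)\sum_{t<n}\mathbb E(U_o^{l+t})^k .$$

In the first $n$ layers only the noise terms contribute, because $\rho^0=0$. Iteration proves (13). The last assertion follows from $\Pi h=S_o$ and (4).

### A.7 The nonlinear recurrence

Let $\hat T$ be the transition operator of the pair chain.

**Result:** For every observable $F$,

$$\hat TF=TF-\sum_xF_{S_x}(w,0)\,(P\psi_w(S))_x+\mathcal R_F,\qquad\mathbb E|\mathcal R_F(X^l)|\le o(1)\|F\|B_l.\tag{14}$$

In particular, by (6),

$$H_{l+1}=\lambda H_l-\mathbb E\psi_w(S_o^l)+o(1)B_l.\tag{15}$$

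**Derivation:** Regard $\mathcal D=\hat TF-TF$ as a function of $\theta$ and $\zeta=(\rho,\alpha)$. By A.2(iii), its derivatives through order five have summed suprema at most $C\|F\|$.

Changing the sign of $\zeta$ exchanges the two inputs, so $\mathcal D$ is even in $\zeta$. Its terms of degree zero and two vanish, because the tangent chain is the leading order of the pair chain. Taylor's formula therefore gives

$$\mathcal D=\sum_{u_1,\dots,u_4}d_u(\theta,\zeta)\,\zeta_{u_1}\cdots\zeta_{u_4},\qquad d_u=\frac16\int_0^1(1-t)^3\,\partial_u^4\mathcal D(\theta,t\zeta)\,dt .$$

The $d_u$ and their first derivatives have summed suprema at most $C\|F\|$.

Replace $\theta$ and $\rho$ by zero. Since $\zeta$ is bounded and $|\zeta_x|^2\asymp U_x$, Hölder's inequality and invariance bound the expected error by

$$C\|F\|\Big(\sup_x\mathbb E|\theta^l_x|(U^l_o)^2+(\mathbb E|\rho^l_o|^4)^{1/4}e_l^{3/4}\Big)\le o(1)\|F\|B_l .$$

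Next replace $N$ by $\infty$ in both operators, keeping $F$ fixed. By A.2(iii) and the bound on the fifth derivatives of $F$, the summed change in the $d_u$ is $o(1)\|F\|$. This costs $o(1)\|F\|e_l$.

At $N=\infty$ and $\theta=\rho=0$, both updates preserve $\theta=\rho=0$. They send $S$ to $Pf_w(S)$ and $\chi PS$, respectively. This proves (14).

### A.8 Critical exponents

**Result:** Theorem 2(a) holds, and $B_l\le C\Psi_l^2$.

**Derivation:** By A.1 and (13), $\mathbb E\psi_w(S_o^l)\ge c_1e_l-o(1)B_l$. Put $\Phi_l=H_l+\frac12c_1B_{l-1}$, with $B_{-1}=0$. Using (15) and $B_l=e_l+\vartheta B_{l-1}$, we find

$$\Phi_{l+1}\le\lambda\Phi_l-cB_l,\qquad0\le\Phi_l\le CB_l^{1/2}.$$

Hence $1/\Phi_{l+1}\ge1/(\lambda\Phi_l)+c$, so $\Phi_l\le C\Psi_l$. Summing the first inequality gives

$$\sum_{s\ge k}\lambda^{-s}e_s\le C\lambda^{-k}\Phi_k\le C/Z_k .$$

Given $l$, let $k$ be the least integer with $Z_k\ge Z_l/2$. Then $\sum_{s=k}^l\lambda^s\ge Z_l/2$. By (11), the left side above is at least $c\lambda^{-2l}e_lZ_l$. Thus $e_l\le C\Psi_l^2$, which gives both upper bounds. The bound on $B_l$ follows from

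$$\Psi_s\le(l-s+1)\max(1,\lambda^{-1})^{l-s}\Psi_l .$$

For the lower bound, fix the weights and biases and expand the output neuron in Hermite polynomials of the inputs. After averaging, $m_l$ is a nonnegative combination of the functions $1-(1-2s_0)^k$. It is therefore nondecreasing in $s_0\in[0,\frac12]$.

So we may replace $s_0$ by $\epsilon=\delta/Z_l$, for a small constant $\delta\le s_0$. By (11), this chain has $B_s\le C\epsilon^2\lambda^{2s}$. Then (15) gives

$$H_l\ge\lambda^l(\epsilon-C\epsilon^2Z_l)\ge\tfrac12\delta\Psi_l .$$

Finally, $m_l\ge cH_l$, and $m_l^{(4)}\ge cm_l^2$ by Jensen's inequality.

### A.9 Agreement with the fully connected recurrence

**Result:** Theorem 2(b) holds.

**Derivation:** Write $f=f_{\tilde w}$ and $\psi=\psi_{\tilde w}$. Then $f(s)=\lambda s-\psi(s)$ and $|\psi-\psi_w|\le o(1)s^2$. By (2), $s_l\asymp\Psi_l$. By A.6 and A.8, the numbers $m_l$, $H_l$ and $\mathbb ES_o^l$ differ by $o(1)s_l$.

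*Upper bound.* For small $s$, the tangent line to $\psi$ at $s$ lies below $\psi$ on all of $[0,1]$. On $[0,\frac12]$ this is convexity. On $[\frac12,1]$ the line is at most $Cs$, while $\psi\ge c$.

Since $s_l\le C((l+1)^{-1}+|\lambda-1|)$, this applies to $s_l$ for all $l\ge l_0$, provided $I$ is small and $l_0$ is a large constant. From (15),

$$H_{l+1}-s_{l+1}\le f'(s_l)(H_l-s_l)+o(1)s_l^2 .$$

By A.1, $0\le sf'(s)/f(s)\le1-cs$. Hence $x_l=(H_l/s_l-1)_+$ satisfies

$$x_{l+1}\le(1-cs_l)x_l+o(1)s_l .$$

For $l\le l_0$, A.2(iii) gives $x_l=o(1)$. Therefore $\sup_lx_l=o(1)$.

*Lower bound.* Fix a large $A$, on which $o(1)$ may now depend. Given $l$, start the pair chain at $\epsilon=\min(s_0,A/Z_l)$. Let $\hat s_t=f^{\circ t}(\epsilon)\le\epsilon\lambda^t$. Telescoping gives

$$S_o^t=\epsilon\bar G_t+\mathcal M_t+\sum_{j<t}(\hat T-T)F_{t-j-1}(X^j),\qquad\hat s_t=\epsilon\lambda^t-\sum_{j<t}\lambda^{t-j-1}\psi(\hat s_j).$$

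Put $d_t=\mathbb E|S_o^t-\hat s_t|/(\epsilon\lambda^t)$. By (11), $B_j\le C\epsilon^2\lambda^{2j}$. Thus (5), (10) and (14) imply, for $t\le l$,

$$d_t\le o(1)+C\sum_{j<t}\frac{\mathbb E|\psi(S_o^j)-\psi(\hat s_j)|}{\epsilon\lambda^j}.$$

Using $|\psi(S)-\psi(s)|\le C(S+s)|S-s|$ and (12), we obtain

$$d_t\le o(1)+C\sum_{j<t}\epsilon\lambda^jd_j .$$

Since $\epsilon Z_l\le A$, Gronwall's inequality gives $d_l=o(1)$. By A.6 and monotonicity in the initial separation, the original inputs satisfy

$$m_l\ge\hat s_l-o(1)s_l .$$

If $\epsilon=s_0$, we are done. Otherwise $\epsilon Z_l=A$. Let $r_t=\hat s_t/s_t\le1$. The inequality $(f(s)/s)'\le-c$ gives $r_{t+1}\ge r_t(1+c(s_t-\hat s_t))$, or equivalently

$$1-r_{t+1}\le(1-c\hat s_t)(1-r_t).$$

By (2), $\sum_{t<l}\hat s_t\ge c\log\frac{1+A}{1+\epsilon}$. Hence $1-r_l\le CA^{-c}$. Let $N\to\infty$ and then $A\to\infty$.

### A.10 Order with exploding gradients

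**Result:** Theorem 3(a) holds.

**Derivation:** Let $\Gamma=\mathbb Z^d$ with $d\in\{1,2\}$, and fix $N\ge N_0$. In this subsection constants may depend on $N$. We take $t$ large and assume $\lambda^t\le2$.

*Step 1: diffusive tails.* Reflection symmetry makes each $\pi_s$ even. Multiply the renewal equation by $e^{\beta\cdot x}$ for small $\beta$, and sum over $x$. Its growth rate changes by a factor $1+O(|\beta|^2)$. The argument of (8) then gives

$$\sum_xG_j(x)e^{\beta\cdot x}\le2\lambda^je^{C|\beta|^2j}.$$

Combining this with (5), we find nonnegative $\nu_j$ such that, for every state,

$$T^jS_y\le\lambda^j\sum_x\nu_j(x-y)U_x,\qquad\sum_x\nu_j(x)e^{c|x|/\sqrt{j+1}}\le C.\tag{16}$$

*Step 2: a sum over paths.* Start the tangent chain at any state with $\sum_xU_x=1$ and $U$ supported in $|x|\le C\sqrt t$. We claim that, uniformly over these states and the allowed $w$,

$$\mathbb E\Big(\sum_xS_x^t\Big)^{1/2}\longrightarrow0\qquad(t\to\infty).\tag{17}$$

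Let $\omega_{s,x}=N^{-1}\sum_i(\hat g^s_{x,i})^2$. These variables are i.i.d., with mean one and variance $2/N$. Conditioning on $\omega$ multiplies column $S_x$ of the one-step matrix $K$ at time $s$ by $\omega_{s,x}$. Expanding the product of these matrices gives

$$\mathcal Z:=\mathbb E\Big[\sum_xS_x^t\,\Big|\,\omega\Big]=\sum_{\mathcal A}\Omega(\mathcal A)\prod_{u\in\mathcal A}\omega_u .$$

Here $\mathcal A\subset[0,t)\times\mathbb Z^d$ has at most one point at each time. It records the visits of a path of monomials to the variables $S_x$.

The weights $\Omega(\mathcal A)$ are nonnegative. Indeed, given $g$, consider the factor between consecutive points $(s,x)$ and $(s',y)$. It is the mean of $S_y^{s'}$ for the chain started with $\rho=0$ and $S=\delta_x$, with $\hat g$ set to zero at intermediate times. The initial and final factors have the same description. By (16), $\Omega$ has total mass at most $C$.

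We need two bounds on $\Omega$. Both follow by conditioning on $\theta$ at the specified times, latest first.

First, fix $s<s'$ and $r\ge1$. Call a pair of points $(s,x),(s',y)$ *good* if

$$|x|,|y|\le r\sqrt t\quad\text{and}\quad|x-y|\le r\sqrt{s'-s}.$$

By (16), the paths containing a bad pair at these two times have mass at most $Ce^{-cr}$.

Second, while $\hat g=0$ we have $\rho^+=M\rho$ and $S^+\le C\|\rho\|_\infty^2$. By A.2(ii), a gap of length $j$ starting at a specified time therefore has mass at most $Cj^d\kappa^{2j}$. We count time $t$ as the end of the last gap. An initial gap of length $j$ has mass at most $C(\sqrt t+j)^d\kappa^{2j}$.

Fix $n$. By Markov's inequality, outside mass $C\kappa^n+o_t(1)$, the initial gap is at most $t/4$ and the other gaps longer than $n$ have total length at most $t/4$. Such paths have at least $t/(2n)$ points.

For each dyadic $\ell\in[8n,t]$, Cauchy–Schwarz over time blocks of length $\ell$ produces at least $ct\ell/n^2$ pairs of these points within time $\ell$. Their sum of $1/(s'-s)$ over all pairs is therefore at least $cn^{-2}t\log t$.

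Let $V(u,u')=1/|s'-s|$ for good pairs with times in $[0,t)$, and let $V=0$ otherwise. The contribution of bad pairs to the preceding sum has $\Omega$-integral at most $Ce^{-cr}t\log t$. Given $\delta>0$, choose $n$ and then $r$ large. For large $t$, all paths outside mass $\delta$ satisfy

$$\sum_{\{u,u'\}\subset\mathcal A}V(u,u')\ge c_nt\log t.\tag{18}$$

*Step 3: change of measure.* Following Lacoin (2010), consider

$$Y=\sum_{\{u,u'\}}V(u,u')(\omega_u-1)(\omega_{u'}-1).$$

It has mean zero. Because $d\le2$,

$$\operatorname{Var}Y\le C\sum V^2\le C_rt^{1+d/2}\sum_{j\le t}j^{d/2-2}\le C_rt^2\log t .$$

Let $\mathbb P_{\mathcal A}$ have density $\prod_{u\in\mathcal A}\omega_u$. Under it the $\omega_u$ remain independent with bounded variances, and their means on $\mathcal A$ increase by $2/N$. If (18) holds, then $\mathbb E_{\mathcal A}Y\ge c_nt\log t$.

The sums $V_u=\sum_{u'\in\mathcal A}V(u,u')$ satisfy $\max_uV_u\le C\log t$ and $\sum_uV_u\le C_rt^2$. Hence

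$$\operatorname{Var}_{\mathcal A}Y\le C\sum V^2+C\sum_uV_u^2\le C_rt^2\log t .$$

Let $E=\{Y\ge t(\log t)^{3/4}\}$. Chebyshev's inequality gives $\mathbb P(E)\to0$. It also gives $\mathbb P_{\mathcal A}(E^c)\to0$, uniformly over paths satisfying (18). Thus

$$\mathbb E\mathcal Z^{1/2}\le\big(\mathbb E\mathcal Z\,\mathbb P(E)\big)^{1/2}+\Big(\sum_{\mathcal A}\Omega(\mathcal A)\mathbb P_{\mathcal A}(E^c)\Big)^{1/2}\le\delta^{1/2}+o_t(1).$$

Conditional Jensen's inequality proves (17).

*Step 4: contraction.* Partition $\mathbb Z^d$ into boxes of side $\lceil\sqrt t\rceil$. Let $\|v\|_*$ be the sum over boxes of the Euclidean norms of $v$ on each box.

Fix any signal $z^0$ and any unit tangent vector supported in one box. After one layer, the tangent state is of the kind considered in Step 2, up to translation and a bounded scale factor. After $t$ more layers, consider a box at distance $k\sqrt t$. By (16) and (17), its expected contribution to $\|v\|_*$ is at most $\min(o_t(1),Ce^{-ck})$.

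Fix $t$ so large that these contributions sum to at most $\frac12$, and set $\epsilon_N=2^{1/t}-1$. By the triangle inequality, for every $z^0$ and $v^0$,

$$\mathbb E\|v^{t+1}\|_*\le\tfrac12\|v^0\|_* .$$

Independence of the layers allows iteration. Each column of $\partial z^l/\partial z^0$ thus has expected $\ell^1$ norm at most $Ce^{-cl}$, uniformly in $z^0$.

Integrate along the segment between the two inputs. Translation invariance turns the resulting row sum into a sum over $N$ columns, so

$$\mathbb E|z^l_{o,1;a}-z^l_{o,1;b}|\le Ce^{-cl}.$$

Third moments are bounded, and Cauchy–Schwarz now gives exponential decay of $m_l$.

### A.11 Intermittency and the chaotic phase

**Result:** Theorem 3(b) and (c) hold.

**Derivation:** By (15), $H_{l+1}\ge\lambda H_l-CB_l$. Summing gives

$$(\lambda-1)\sum_{l\le L}H_l\le C+C\sum_{l\le L}e_l .$$

By A.6, $\sum_{l\le L}H_l\ge(1-o(1))\sum_{l\le L}\mathbb EU_o^l$. Together with A.2(i), this proves (b).

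For (c), fix $w>w_*$ and first take $N=\infty$. The variance of the difference of the two normalized pre-activations is $4S_x^+$. Discard the contribution of the biases, and compare each remaining term with its nonnegative value at correlation one. Gaussian integration by parts gives

$$4S_x^+\ge2w\sum_yp_{xy}\,e^{2(\theta_y-\theta_x^+)}\int_{1-2S_y}^1\mathbb E_r\big[\phi'(z_{y;a})\phi'(z_{y;b})\big]\,dr,$$

where $\mathbb E_r$ uses correlation $r$.

It follows that $S^+\ge cPS$ always. When $\theta$ and $\rho$ are small, we also have $S^+\ge\hat\chi P\min(S,\hat s)$ for some $\hat\chi>1$ and $\hat s>0$. By A.2(ii), they become small after a bounded number of steps.

Consequently, $S_x^0\ge\delta$ implies $S_y^n\ge c\hat\chi^n(P^n)_{xy}\delta$, provided $\delta\le s_0$ is small enough in terms of $n$. Let $\mathbf e$ be the first coordinate vector. The local central limit theorem gives $(P^n)_{x,x\pm\mathbf e}\ge cn^{-d/2}$ for large $n$. We can therefore fix $n$ and $\delta$ so that $S_x^0\ge\delta$ implies $S^n_{x\pm\mathbf e}\ge2\delta$.

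At finite $N$, A.2(iii) shows that the implication

$$S_x^{kn}\ge\delta\ \Longrightarrow\ S^{(k+1)n}_{x\pm\mathbf e}\ge\delta$$

holds with conditional probability $1-o(1)$, uniformly in $X^{kn}$. Given that state, these events have a fixed finite range of dependence in $x$.

A finitely dependent Bernoulli field whose marginals tend to one dominates independent fields whose density tends to one (Liggett et al., 1997). Apply this conditionally for each $k$. Oriented site percolation in two dimensions survives at densities close to one (Durrett, 1984). Hence, for large $N$,

$$\inf_k\mathbb P(S_o^{2kn}\ge\delta)>0 .$$

Since $m_{l+1}\le Cm_l$, the resulting lower bound extends to every depth. This proves (c). $\square$
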